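# A short proof of asymptotic normality for the robust kernel regression estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the consistency and asymptotic normality theorems of Zhao and Ma (2016), under their conditions, at an interior point where the score has nonzero expected slope. One variance calculation controls the whole estimating function, so signed kernels and all choices of root are covered. Centering at the exact bias needs no further bandwidth condition. Two explicit centerings do need one, as we show by example.

## 1. Introduction

A kernel smoother becomes resistant to outlying responses when its local average is replaced by the root of a weighted estimating equation with a bounded score ψ (Huber, 1964; Härdle and Gasser, 1984). Zhao and Ma (2016) studied this estimator for unequally spaced designs and error distributions that vary with the covariate. Their analysis begins with consistency (their Theorem 1) and ends with asymptotic normality (their Theorem 5), which we take as the main theorem.

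The shortest known arguments for such results rely on monotonicity or convexity. Huber (1964) read off the distribution of the root from the sign of the estimating function, and Hjort and Pollard (1993) obtained consistency and normality together from a convex criterion. Here both arguments require nonnegative weights. However, the conditions of Zhao and Ma allow the kernel to take negative values, and then the estimating function need not be monotone.

Two standard routes remain. The classical one, used for kernel smoothers by Härdle and Gasser (1984), expands the random estimating function and shows that its slope converges at a random intermediate point. The other expands only the expected function (Huber, 1967) and controls the remainder by stochastic equicontinuity, usually through covering arguments. See van der Vaart (1998, Chapters 5 and 19), and Kong et al. (2010) for local polynomial M-estimators. Both routes need a separate consistency proof, which for an arbitrary root normally rests on a uniform law of large numbers.

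We follow the second route, but obtain both of its ingredients from one variance calculation. A bounded monotone score has an integrable derivative. Consequently the variances of the estimating function and of its derivative can be integrated over the whole real line. The Cauchy–Schwarz inequality then gives uniform convergence and equicontinuity at once. The proof needs no compactness or covering argument, no limit theorem for a random slope and no second derivative of ψ. The only limit theorem cited is that of Lindeberg. Bounding a random function by a Sobolev norm is a known device (Marcus, 1985; Yoshida, 2011), and our contribution is its use to shorten this proof.

The statement of Zhao and Ma's Theorem 5 contains a centering term $B(x)$ that their main text does not define, and their supplement was not available to us. We therefore determine every deterministic $B(x)$ for which the theorem holds. The complete proof is in Appendix A. Appendix B derives the rate, the explicit centerings and the moments, and is not used in that proof.

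## 2. Robust estimator and centering

Let $Y_i=m(x_i)+\epsilon_i$, $i=1,\dots,n$, be independent, where $0\le x_1\le\dots\le x_n\le1$. Here $Y_i$ has density $f(\cdot,x_i)$, $m(u)=\int yf(y,u)\,dy$, and the errors have a common finite variance. Set $s_0=0$, $s_1=x_1/2$, $s_n=1$ and $s_i=(x_{i-1}+x_i)/2$ for $1<i<n$.

Fix $x\in(0,1)$ and write $\theta=m(x)$. For a kernel $K$ and a bandwidth $h=h_n$, define

$$w_i=\frac1h\int_{s_{i-1}}^{s_i}K\Big(\frac{x-u}{h}\Big)du,\qquad H_n(t)=\sum_{i=1}^n w_i\,\psi(Y_i-t),\qquad L_n(t)=EH_n(t).$$

The estimator $\widehat m=\widehat m(x)$ is any measurable choice of root of $H_n$. Its deterministic counterpart $\theta_n$ is any root of $L_n$. Under the conditions below, both exist for large $n$: the weights sum to one, so $H_n$ and $L_n$ are continuous functions with limits of opposite signs at $\pm\infty$.

Let $E_u$ and $\mathrm{var}_u$ refer to the density $f(\cdot,u)$, and put

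$$a=E_x\psi'(Y-\theta),\qquad \beta(u)=E_u\psi(Y-\theta),\qquad \mu_2=\int v^2K(v)\,dv.$$

Three natural candidates for $B(x)$ are

$$B_0=a(\theta_n-\theta),\qquad B_1=L_n(\theta),\qquad B_2=\tfrac12h^2\mu_2\beta''(x).$$

The last is defined when $\beta''(x)$ exists, and $B_2/a$ is the leading bias term in Zhao and Ma's Theorem 2.

## 3. Asymptotic properties

We use the conditions of Zhao and Ma (2016) with their numbering, keeping from C5 and C7 only the parts that we need.

- **C1** The score $\psi$ is odd and monotone, and $\psi$, $\psi'$ and $\psi''$ are bounded.
- **C2** For each $y$, $f(y,\cdot)$ is Lipschitz and differentiable, and $\sup_u\int|\partial f(y,u)/\partial u|\,dy<\infty$.
- **C3** For each $u$, $f(\cdot,u)$ is symmetric about $m(u)$.
- **C4** $h\to0$ and $nh^2\to\infty$.
- **C5** Both $\max_i(s_i-s_{i-1})$ and $\max_i(x_i-x_{i-1})$ are $O(n^{-1})$.
- **C6** $K$ is Lipschitz with support $[-1,1]$, $\int K=1$, $\int vK(v)\,dv=0$ and $\mu_2\ne0$.
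- **C7** $G(x_i)=(2i-1)/(2n)$ for a function $G$, possibly depending on $n$. Its derivative $g$ satisfies $C_1<g<C_2$ and $|g'|<C_2$ for fixed positive constants $C_1,C_2$.
- **C8** $m$ is twice differentiable.

Throughout we assume $x\in(0,1)$ and $a\ne0$. Both are implicit in the original normality theorem, which uses the full kernel window and divides by $a$. Let

$$\tau^2=\mathrm{var}_x\,\psi(Y-\theta),\qquad \sigma_n^2=\frac{\tau^2}{nh\,g(x)}\int K^2(v)\,dv.$$

We state the results here and prove them in the appendices.

**Theorem 1.** *Under C1–C6, $\widehat m(x)\to m(x)$ in probability. If C8 also holds, then*

$$\widehat m(x)-m(x)=O_p\{(nh)^{-1/2}+h^2\}.$$

This is Zhao and Ma's Theorem 1. The next result concerns the exact moments of the estimator.

**Theorem 2.** *Under C1–C8,*

$$E\widehat m(x)-m(x)=B_0/a+O\{(nh)^{-1}\}=B_1/a+O\{h^3+(nh)^{-1}\},\tag{1}$$

$$\mathrm{var}\{\widehat m(x)\}=\sigma_n^2/a^2+O\{n^{-1}+(nh)^{-3/2}\}.\tag{2}$$

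*Here $B_1=O(h^2)$, and $B_1=B_2+o(h^2)$ if $\beta''(x)$ exists. In particular, the mean squared error is $O\{h^4+(nh)^{-1}\}$.*

Because $2(nh)^{-3/2}\le n^{-1}+n^{-2}h^{-3}$, formula (2) implies Zhao and Ma's Theorem 3, including its remainder. We also recover the leading terms of their bias and mean squared error formulas (their Theorems 2 and 4). We do not recover the remainders stated in those two theorems, which can fail under C1–C8 (Example 2). We now come to the main theorem.

**Theorem 3.** *Under C1–C7,*

$$\frac{\widehat m(x)-m(x)-B(x)/a}{\sigma_n/a}\to N(0,1)\tag{3}$$

*in distribution with $B(x)=B_0$. For any deterministic sequence $B(x)$, (3) holds if and only if $B(x)=B_0+o\{(nh)^{-1/2}\}$.*

Theorem 3 thus gives the original statement for every deterministic centering that makes it true. For the usual centerings the criterion takes the following form.

**Corollary 1.** *Under C1–C8, (3) holds in each of these cases:*

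*(a) $B(x)/a=E\widehat m(x)-m(x)$, with no further condition;*

*(b) $B(x)=B_1$ and $nh^7\to0$;*

*(c) $B(x)=B_2$, $\beta''(x)$ exists and $nh^5=O(1)$.*

All three cases allow the optimal bandwidth order $n^{-1/5}$.

**Remark 1.** Huber's score $\psi(e)=\max\{-k,\min(e,k)\}$ violates C1. Appendix A nevertheless applies to it, with $\psi'$ read almost everywhere. Indeed, the score is Lipschitz, and $t\mapsto E_u\psi(Y-t)$ has the continuous derivative $-P_u(|Y-t|<k)$. Consistency and Theorem 3 therefore hold for this score too.

## 4. Examples

We show that the bandwidth restrictions in Corollary 1 cannot be dropped. Take $x=1/2$, $z=u-1/2$, $\psi=\arctan$ and $K(v)=\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Let the design be given by $G(u)=\{1+1/(2n)\}(u+u^2)/2$. It satisfies C5 and C7 in their original forms as well, since $g$, $g'$ and $n(s_i-s_{i-1})$ lie between positive constants. We use (B.1)–(B.3) from Appendix B.

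**Example 1.** Let $m(u)=z^2$. Let $b$ be smooth and even, supported in $1\le|v|\le2$, with $\int b=1$. With $\varphi$ the standard normal density, let the error density at $u$ be

$$\varphi(e)+\kappa\sum_{j=-2}^{2}c_j\,b\Big(\frac{e-j}{z}\Big),\qquad (c_{-2},\dots,c_2)=(1,-4,6,-4,1),$$

where the sum is zero at $z=0$. The sum is bounded and supported in $|e|\le3$, and $\sum c_j=\sum j^2c_j=0$. So for small $\kappa>0$ this is an even density with variance one.

In $f(y,u)$ the argument of $b$ is $v=(y-j)/z-z$. For fixed $y$, $|v|$ tends to $0$ or $\infty$ as $z\to0$. Hence the sum vanishes near $z=0$, and $f(y,\cdot)$ is smooth. Also $\int|\partial b(v)/\partial z|\,dy=\int|b'(v)(v+2z)|\,dv$ is bounded, so C2 holds.

Since $\sum c_j\psi'(j)=12/5$, we have $E_u\psi'\{Y-m(u)\}=a+12\kappa|z|/5+O(z^2)$. By (B.1)–(B.3), $\theta_n-\theta\sim\mu_2h^2$, and the slope in (B.3) is

$$-L_n'(\xi_n)=a+\frac{12\kappa}{5}\,h\int|v|K(v)\,dv+O(h^2).$$

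Therefore $B_1-B_0=\{-L_n'(\xi_n)-a\}(\theta_n-\theta)$ has exact order $h^3$. By Theorem 3, (3) holds with $B_1$ in this model only if $nh^7\to0$. The condition in Corollary 1(b) is thus the best possible under C1–C8.

**Example 2.** Take standard normal errors, $m(u)=|z|^r$ with $2<r<3$, and $h=n^{-1/(2r+1)}$. Then C1–C8 hold and $B_2=0$. By (B.1)–(B.3), $B_0$ has exact order $h^r=(nh)^{-1/2}$, so (3) fails with $B_2$. Letting $r$ approach 2 shows that the exponent 5 in Corollary 1(c) cannot be raised.

By (1), the bias also has exact order $h^r$. The remainders stated in Zhao and Ma's Theorems 2 and 4 would make the bias $o(h^r)$ and, in view of (2), its square $o(h^{2r})$. Those remainders therefore need further assumptions.

## 5. Discussion

For nonnegative kernels, the argument of Huber (1964) is about as short as ours. The gain here is that a proof of this length covers every kernel allowed by C6 and every root of the estimating equation. We use monotonicity of the score only to make $\psi'$ integrable and to identify the root of the limiting equation.

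Like the original theorems, our results are pointwise, with a fixed score and a deterministic bandwidth. They do not cover the data-driven choice of bandwidth and trimming parameter proposed by Zhao and Ma.

## Appendix A. Proof of consistency and Theorem 3

Write $N=nh$ and $M=\sup|\psi|$. We take $n$ large and let $C$ denote constants independent of $n$. Changing the signs of $\psi$ and $B(x)$ if necessary, we assume $\psi$ is nondecreasing, so that $a>0$.

By C4–C6,

$$\sum_i w_i=1,\qquad\sum_i|w_i|\le C,\qquad\max_i|w_i|\le C/N,\qquad |x_i-x|\le Ch\ \text{ if }w_i\ne0.\tag{A.1}$$

By C2 and Tonelli's theorem, every bounded measurable $\phi$ satisfies

$$|E_u\phi(Y)-E_{u'}\phi(Y)|\le C|u-u'|\sup|\phi|.\tag{A.2}$$

Let $\lambda(t)=E_x\psi(Y-t)$. Applying (A.2) to $\psi(\cdot-t)$ and $\psi'(\cdot-t)$ and summing with the weights gives

$$\sup_t\{|L_n(t)-\lambda(t)|+|L_n'(t)-\lambda'(t)|\}\le Ch.\tag{A.3}$$

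The random part $Z_n=H_n-L_n$ is handled by the following lemma, in which $\|z\|^2=\int_{\mathbb R}\{z(t)^2+z'(t)^2\}\,dt$.

**Lemma 1.** *Under C1–C6, $E\|Z_n\|^2\le C/N$, and for all real $s,t$,*

$$|Z_n(t)|\le\|Z_n\|,\qquad|Z_n(t)-Z_n(s)|\le\|Z_n\|\,|t-s|^{1/2}.$$

**Proof.** Write $Z_n=\sum w_i\zeta_i$, where $\zeta_i(t)=\psi(Y_i-t)-E\psi(Y_i-t)$. Since $\psi'\ge0$ has integral $2M$, we have $\int|\zeta_i'|\le4M$ and

$$\int|\psi(y-t)-\psi(y'-t)|\,dt=2M|y-y'|.$$

Setting $y=Y_i$ and averaging $y'$ over the law of $Y_i$ gives $\int|\zeta_i|\le2M(|\epsilon_i|+E|\epsilon_i|)$. As $\zeta_i$ and $\zeta_i'$ are bounded by a constant,

$$\|\zeta_i\|^2\le C(1+|\epsilon_i|).\tag{A.4}$$

Variances add at each $t$, so $E\|Z_n\|^2=\sum w_i^2E\|\zeta_i\|^2\le C/N$.

Since $Z_n(-\infty)=0$, we have $Z_n(t)^2=\int_{-\infty}^t2Z_nZ_n'\le\|Z_n\|^2$. The last assertion is the Cauchy–Schwarz inequality for $\int_s^tZ_n'$. ∎

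**Consistency.** The function $\lambda$ is nonincreasing and continuously differentiable, with $\lambda(\theta)=0$ by C1 and C3, and $\lambda'(\theta)=-a<0$. Hence $|\lambda|$ is bounded away from zero outside any neighborhood of $\theta$. Since $L_n(\widehat m)=-Z_n(\widehat m)$ and $L_n(\theta_n)=0$, Lemma 1 and (A.3) give

$$|\lambda(\widehat m)|\le\|Z_n\|+Ch,\qquad|\lambda(\theta_n)|\le Ch.\tag{A.5}$$

Thus $\widehat m\to\theta$ in probability and $\theta_n\to\theta$.

**Linearization.** By the mean value theorem for $L_n$, there is a $\xi$ between $\widehat m$ and $\theta_n$ with

$$-L_n'(\xi)(\widehat m-\theta_n)=Z_n(\widehat m).\tag{A.6}$$

By consistency and (A.3), $-L_n'(\xi)\to a$ in probability. By consistency and Lemma 1, $Z_n(\widehat m)=Z_n(\theta)+o_p(N^{-1/2})$ and $Z_n(\theta)=O_p(N^{-1/2})$. Therefore

$$a(\widehat m-\theta_n)=Z_n(\theta)+o_p(N^{-1/2}).\tag{A.7}$$

**Normal limit.** Suppose $u\in[s_{i-1},s_i]$ and $|u-x|\le h$. By C7,

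$$2/n=G(x_i)-G(x_{i-2})=2(s_i-s_{i-1})\{g(x)+O(h)\}.$$

Since $K$ is Lipschitz and $1/N=o(h)$, it follows that $Nw_i=K\{(x-u)/h\}/g(x)+O(h)$, uniformly in such $i$ and $u$. Multiplying by $h^{-1}K\{(x-u)/h\}$ and integrating over $u$ yields

$$N\sum_i w_i^2=\frac1{g(x)}\int K^2+O(h).$$

By (A.2), $\mathrm{var}\,\zeta_i(\theta)=\tau^2+O(h)$ whenever $w_i\ne0$. Here $\tau>0$. Otherwise $Y-\theta$, which has a density, would lie almost surely in the interior of the interval $\{\psi=0\}$, forcing $a=0$. Thus $\sigma_n$ has exact order $N^{-1/2}$, and

$$\mathrm{var}\,Z_n(\theta)=\sigma_n^2\{1+O(h)\}.\tag{A.8}$$

By Lindeberg's theorem (Billingsley, 1995, Theorem 27.2), row sums of independent centered variables tend to $N(0,1)$ if their variances tend to one and the summands are bounded by constants tending to zero. The summands of $Z_n(\theta)/\sigma_n$ are bounded by $CN^{-1/2}$. With (A.7) and (A.8), this gives $a(\widehat m-\theta_n)/\sigma_n\to N(0,1)$, which is (3) with $B_0$.

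Any other centering adds the deterministic shift $\{B_0-B(x)\}/\sigma_n$. The limit is preserved exactly when this shift tends to zero. This proves Theorem 3. ∎

## Appendix B. Proofs of the rate, the moments and Corollary 1

**Lemma 2.** *Under C1–C6 and C8, $B_1=O(h^2)$ and $B_0=B_1+O(h^3)$. If $\beta''(x)$ exists, then $B_1=B_2+o(h^2)$.*

**Proof.** By (A.2), $\beta$ is Lipschitz, so C5 gives

$$B_1=\sum_i w_i\beta(x_i)=\int K(v)\beta(x-hv)\,dv+O(n^{-1}),\tag{B.1}$$

where $n^{-1}=o(h^2)$ by C4. When $\beta''(x)$ exists, Taylor's formula, $\beta(x)=0$ and C6 give the last assertion.

In general, expand the identity $E_u\psi\{Y-m(u)\}=0$ about $\theta$. By C1 and (A.2),

$$\beta(u)=\{m(u)-\theta\}\{a+O(|u-x|)\}.\tag{B.2}$$

By C8 this equals $am'(x)(u-x)+O\{(u-x)^2\}$. The linear term integrates to zero in (B.1), so $B_1=O(h^2)$. Next,

$$B_1=-L_n'(\xi_n)(\theta_n-\theta)\tag{B.3}$$

for some $\xi_n$ between $\theta$ and $\theta_n$. As $-L_n'(\xi_n)\to a$, we get $\theta_n-\theta=O(h^2)$. Since $\lambda'$ is Lipschitz, (A.3) now gives $-L_n'(\xi_n)=a+O(h)$, whence $B_1-B_0=O(h^3)$. ∎

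**Proof of Theorem 1.** Consistency was shown in Appendix A. The rate follows from (A.7), which does not use C7, and Lemma 2. ∎

**Proof of Theorem 2.** Put $d=\widehat m-\theta_n$ and $a_n=-L_n'(\theta_n)=a+O(h)$. Define

$$\widetilde Z_n=\sum_i|w_i|\zeta_i,\qquad S=\|Z_n\|+\|\widetilde Z_n\|+|Z_n'(\theta_n)|.$$

For independent centered elements $X_i$ of a Hilbert space, expanding the fourth power gives

$$E\Big\|\sum X_i\Big\|^4\le\sum E\|X_i\|^4+3\Big(\sum E\|X_i\|^2\Big)^2.$$

By (A.4) and the finite error variance, $E\|\zeta_i\|^4\le C$. Applying the inequality to each term of $S$ gives $ES^4=O(N^{-2})$. We claim that

$$|a_nd-Z_n(\theta_n)|\le CS^2.\tag{B.4}$$

First suppose $S\le c$, where $c>0$ is a sufficiently small constant. By (A.3) and (A.5), $\widehat m$ and $\theta_n$ then lie in an interval about $\theta$ on which $-L_n'\ge a/2$. So $|d|\le2S/a$ by (A.6). Since $|H_n''|\le C$,

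$$0=H_n(\widehat m)=Z_n(\theta_n)+\{Z_n'(\theta_n)-a_n\}d+O(d^2),$$

which gives (B.4).

For $S>c$ it suffices to show that $|d|\le C(1+S^2)$. Consider the nonincreasing function $U(t)=\sum|w_i|\{M+\psi(Y_i-t)\}$. By (A.1) and (A.2), $EU(t)\le C\{M+\lambda(t)+h\}$. Since $\lambda(\infty)=-M$, there is a fixed $T>0$ with $EU(t)\le M/2$ for all $t\ge\theta+T$. On the other hand, for $t\le\widehat m$,

$$U(t)\ge U(\widehat m)\ge\sum_i w_i\{M+\psi(Y_i-\widehat m)\}=M.$$

Hence, if $\widehat m>\theta+T$, then $\widetilde Z_n=U-EU\ge M/2$ on $[\theta+T,\widehat m]$. Integrating its square gives $\widehat m-\theta\le T+4S^2/M^2$. The same argument with $M-\psi$ bounds $\theta-\widehat m$. This proves (B.4).

Consequently $a_nd=Z_n(\theta_n)+\rho_n$ with $E\rho_n^2=O(N^{-2})$. Taking expectations gives $Ed=O(N^{-1})$, and (1) follows from Lemma 2. By the Cauchy–Schwarz inequality,

$$a_n^2\,\mathrm{var}\,\widehat m=\mathrm{var}\,Z_n(\theta_n)+O(N^{-3/2}).$$

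Because $\psi$ is bounded and Lipschitz and $\theta_n-\theta=O(h^2)$, (A.8) also holds at $\theta_n$. Since $h/N=n^{-1}$, this gives (2). The remaining assertions follow from Lemma 2. ∎

**Proof of Corollary 1.** By (1) and Lemma 2, $B(x)-B_0$ is $O(N^{-1})$ in case (a), $O(h^3)$ in case (b) and $o(h^2)$ in case (c). Under the stated conditions each is $o(N^{-1/2})$, so Theorem 3 applies. ∎
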